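\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\past}{\mathrm{past}}
\newcommand{\pds}{\mathrm{pds}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\sto}{\mathrel{{*}\mkern-4mu{\rightarrow}}}
\newcommand{\ots}{\mathrel{{\leftarrow}\mkern-4mu{*}}}
\newcommand{\cto}{\mathrel{{\circ}\mkern-3mu{\rightarrow}}}
\newcommand{\cany}{\mathrel{{\circ}\mkern-3mu{-}\mkern-4mu{*}}}
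\newcommand{\anyc}{\mathrel{{*}\mkern-4mu{-}\mkern-3mu{\circ}}}
\newcommand{\nond}{\mathrel{{\circ}\mkern-3mu{-}\mkern-3mu{\circ}}}

\title{A short correctness proof for causal discovery with\\ tiered background knowledge and overlapping datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the tiered IOD (tIOD) algorithm of Bang and Didelez, which learns causal structure from overlapping datasets and a tiered ordering of the variables. Their main result is that the oracle version of the simple tIOD is sound and complete. We give a short direct proof that imports no correctness result for the original IOD algorithm. The corresponding results for the tiered FCI algorithm and for the full tIOD follow in a few lines. Two subroutines of the published pseudo-code do not do what the accompanying text requires, and the result is false if they are taken literally. We give a counterexample and a correction for each. Our proof is for the corrected pseudo-code and adds no assumption on the graph, the datasets or the tiers.
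\end{abstract}

\noindent\textbf{Keywords:} Causal discovery, ancestral graphs, overlapping datasets, tiered orderings

\section{Introduction}

This paper is concerned with learning a causal graph whose variables are spread over several datasets and are partially ordered in time. Many Markov equivalence classes of maximal ancestral graphs (MAGs) may fit such information, and the task is to list their partial ancestral graphs (PAGs). For this purpose \citet{BD} extend the integrating overlapping datasets (IOD) algorithm of \citet{TS} to the simple tIOD algorithm. Their main result says that, given an independence oracle, it returns all PAGs that agree with the datasets and the tiers, and no others.

Their proof compares the tIOD with the IOD stage by stage. After establishing correctness of the tiered FCI (tFCI) algorithm, it passes through two corollaries and five lemmas. It draws on Theorems 3.2 and 5.2, Corollaries 7.1 and 7.2, and Lemmas 7.1 and 7.3--7.5 of \citet{TS}, or on their proofs, and on separation lemmas of \citet{SMR} and \citet{CMKR}.

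We use none of these results. We fix a MAG that fits the data and the tiers, and let it dictate the choices of the algorithm. Three observations suffice. First, a single explicit separating set justifies both the search within each dataset and the choice of removable edges across datasets. Second, the recorded separating sets determine each marginal model. Third, the orientation rules lead to the PAG from any starting graph that contains the v-structures and only invariant arrowheads. The last observation serves for soundness and completeness alike. From the literature we need only standard facts about a single MAG: marginalisation, the characterisation of Markov equivalence, and the properties of the FCI orientation rules.

The statement itself needs care. In the main text of \citet{BD}, the possible separating sets are meant to contain a separating set whenever one exists, and the last step is meant to reject every PAG that is inconsistent with the tiers. The formal versions in their appendices achieve neither, so the result cannot be proved for the pseudo-code as printed. We prove it with both subroutines corrected to meet their descriptions. Remark~\ref{rem:printed} records what holds without the corrections.

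\subsection{Related work}

The scheme of generating candidates and checking them against recorded separating sets and inducing paths is due to \citet{TS}, and its tiered version to \citet{BD}. Our Lemma~\ref{lem:data} proves directly facts that have counterparts in both papers. Other extensions of the IOD \citep{DL,HZHR} rely on the original correctness theorem, and we know of no later proof for the tIOD. \citet{TT} treat overlapping datasets with a different algorithm, based on satisfiability.

Our separating set is a variant of the D-SEP set of \citet{SMR}, with the path restriction of \citet{CMKR} built in. Our consistency test is modelled on the sink elimination of \citet{DT}. Related elimination orders for MAGs are studied by \citet{MKEK}, and a similar clique condition is used for orienting the edges at a single node \citep[see][Section~3.2]{WZ}. For general background knowledge, deciding consistency is NP-hard \citep[Lemma~1]{WZ}.

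\subsection{Overview}

Sections~\ref{sec:data} and~\ref{sec:bk} fix the setting. Sections~\ref{sec:tfci} and~\ref{sec:tiod} state the algorithms and the results, the main one being Proposition~\ref{prop:main}. Section~\ref{sec:corr} explains the two corrections, and Section~\ref{sec:disc} concludes. Terminology and all cited results are collected in Appendix~\ref{app:terms}, and the proofs in Appendix~\ref{app:proofs}.

\section{Overlapping datasets}\label{sec:data}

There are $n$ datasets with node sets $\bV_1,\ldots,\bV_n$, and a true MAG $\cM^*$ on $\bV=\bV_1\cup\dots\cup\bV_n$. As in \citet{BD}, we assume faithfulness and no selection bias. The oracle for dataset $l$ thus reports the m-separations of $\cM^*$ among the nodes of $\bV_l$. A MAG on $\bV$ is \emph{compatible} if it has the same m-separations as $\cM^*$ within every $\bV_l$. This depends only on the equivalence class, so we also speak of compatible PAGs.

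When an algorithm finds in dataset $l$ a set that separates $A$ and $B$, it records the set as $\bS_l(A,B)=\bS_l(B,A)$. A triple $\langle A,C,B\rangle$ is \emph{tested} if there is an $l$ such that $C\in\bV_l$ and $\bS_l(A,B)$ has been recorded.

\section{Background knowledge}\label{sec:bk}

A \emph{tiered ordering} is a map $\tau:\bV\to\{1,\ldots,T\}$. A MAG \emph{respects} $\tau$ if $\tau(A)\le\tau(B)$ for each of its edges $A\to B$. Bidirected edges are unrestricted. We assume that $\cM^*$ respects $\tau$. A PAG is \emph{consistent} with $\tau$ if some MAG in its class respects $\tau$. We write
\[
\past(A)=\{W\in\bV:\tau(W)\le\tau(A)\},\qquad \past(A,B)=\past(A)\cup\past(B).
\]
The algorithms look for separating sets in the intersection of the past with the following set.

\begin{definition}[Possible separating set]\label{def:pds}
A path $\langle X,Y,Z\rangle$ in a graph $\cH$ is \emph{passable} if
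\begin{center}
(a) $Y$ is a collider on it,\quad or (b) $X$ and $Z$ are adjacent,\quad or (c) it is not tested.
\end{center}
The set $\pds_\cH(A,B)$ consists of the nodes $W\ne A,B$ that lie on a path between $A$ and $B$ and can be reached from $A$ by a path whose consecutive triples are all passable. We say that $\cH$ \emph{covers} a MAG $\cM$ on the same nodes if it contains every adjacency of $\cM$ and every collider triple of $\cM$ is passable in $\cH$.
\end{definition}

Clauses (a) and (b) form the usual definition. Clause (c) is our first correction. It has no effect within a single dataset, where every unshielded triple is tested.

\begin{proposition}\label{prop:sep}
Let $\cM$ be a MAG that respects $\tau$, and let $\cH$ cover $\cM$. Any two nodes $A,B$ that are non-adjacent in $\cM$ are m-separated in $\cM$ by a subset of $\pds_\cH(A,B)\cap\past(A,B)$.
\end{proposition}

\noindent The proof, in Appendix~\ref{app:proofs}, blocks each path at its first non-collider.

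\section{The tFCI algorithm}\label{sec:tfci}

The tFCI and the tIOD begin with the same search, carried out in each dataset $l$.

\paragraph{Step 1 (local skeletons).} Start with the complete graph $\cG_l$ on $\bV_l$, all edges being $\nond$. Whenever a separating set is found, record it and delete the edge.
\begin{itemize}
\item[(a)] For ordered adjacent pairs $A,B$, try the subsets of $(\adj_{\cG_l}(A)\cap\past(A))\setminus\{B\}$ in order of size.
\item[(b)] Orient every unshielded triple $\langle A,C,B\rangle$ with $C\notin\bS_l(A,B)$ as a v-structure. Compute the sets $\pds_{\cG_l}(A,B)$ in the resulting graph.
\item[(c)] For each ordered pair $A,B$ that is still adjacent, try all subsets of $\pds_{\cG_l}(A,B)\cap\past(A,B)$.
\end{itemize}
\citet{BD} also orient a triple in (b) when $C\notin\past(A,B)$. This adds nothing, here or in Step 2 below, because $\bS_l(A,B)\subseteq\past(A,B)$.

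The \emph{simple tFCI} algorithm is for $n=1$. After Step 1 it resets all marks to circles and orients v-structures as in (b). It then applies the rules R1--R4 and R8--R10 of Appendix~\ref{app:terms} until none applies, choosing the collider in R4 exactly when $C\notin\bS_1(A,D)$. Before applying the rules, the \emph{full tFCI} also adds the \emph{cross-tier arrowheads}: it replaces $A\anyc B$ by $A\sto B$ whenever $\tau(A)<\tau(B)$.

\begin{proposition}\label{prop:tfci}
The oracle simple tFCI algorithm is sound and complete: it returns the PAG of $\cM^*$. The oracle full tFCI algorithm is sound: its output has the skeleton of $\cM^*$, and all its arrowheads and tails occur in $\cM^*$.
\end{proposition}

\noindent See Appendix~\ref{app:proofs} for the proof. Neither correction affects this result.

\section{The tIOD algorithm}\label{sec:tiod}

The \emph{simple tIOD} algorithm performs Step 1 for every dataset and continues as follows. Line numbers refer to Algorithm 3 of \citet{BD}.

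\paragraph{Step 2 (merging, up to line 32).} Start with the complete graph $\cG$ on $\bV$, all edges being $\nond$. Delete the edge between every pair with a recorded separating set. For each unshielded triple $\langle A,C,B\rangle$ of a final graph $\cG_l$ with $C\notin\bS_l(A,B)$, put an arrowhead at $C$ on those of its two edges that are present in $\cG$.

\paragraph{Step 3 (removable edges, lines 33--37).} An edge between $A$ and $B$ in $\cG$ is \emph{fixed} if some $\bV_l$ contains
\[
\{A,B\}\cup\Big(\big(\pds_\cG(A,B)\cup\pds_\cG(B,A)\big)\cap\past(A,B)\Big)
\]
together with one of the sets $\adj_\cG(A)\cap\past(A)$ and $\adj_\cG(B)\cap\past(B)$. Otherwise it is \emph{removable}.

\paragraph{Step 4 (starting graphs, lines 38--50).} Delete from $\cG$ any set of removable edges. Among the untested unshielded triples $\langle A,C,B\rangle$ of the result, orient as v-structures all those with $C\notin\past(A,B)$ and any subset of the others. Each combination of choices gives a \emph{starting graph} $\cH$.

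\paragraph{Step 5 (candidates, lines 51--57).} Apply the rules to each $\cH$ until none applies, branching over the two alternatives at each use of R4. Each resulting graph $\cQ$ is a \emph{candidate}.

\paragraph{Step 6 (tests, lines 58--65).} Form a \emph{witness} $\cM$ from $\cQ$: turn every $\cto$ into $\to$, and orient the $\nond$ edges acyclically so that no two of them form a v-structure. Return $\cQ$ if this is possible and the following tests succeed in turn.
\begin{itemize}
\item[(T1)] $\cM$ is a MAG with no v-structures other than those of $\cH$.
\item[(T2)] Every recorded set separates its pair in $\cM$. For every $l$, each pair adjacent in $\cG_l$ is joined in $\cM$ by an inducing path relative to $\bV\setminus\bV_l$.
\item[(T3)] $\cQ$ is consistent with $\tau$.
\end{itemize}

Test (T3) is modification (vi) in the definition of the simple tIOD in \citet[Section~5]{BD}. Using it in place of criterion (iv) of their line 65 is our second correction. It can be decided by running through the orientations of the circles of $\cQ$, or in polynomial time by Proposition~\ref{prop:test} below.

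We have also fixed two conventions. Rules only replace circles, so a branch that would overwrite another mark is dropped. The requirement in line 64 that no new v-structures arise is taken relative to $\cH$, as in (T1).

The \emph{full tIOD} adds the cross-tier arrowheads to each returned graph and applies the rules again, branching at R4.

\begin{proposition}[Main result]\label{prop:main}
The oracle simple tIOD algorithm is sound and complete: the graphs it returns are exactly the compatible PAGs that are consistent with $\tau$.
\end{proposition}

\begin{proposition}\label{prop:full}
The oracle full tIOD algorithm is sound. For every compatible MAG $\cM$ that respects $\tau$, and in particular for $\cM^*$, it returns a graph that has the skeleton of $\cM$ and whose arrowheads and tails all occur in $\cM$.
\end{proposition}

\noindent Both proofs are in Appendix~\ref{app:proofs}. For completeness, a given MAG selects a branch of Steps 4 and 5. For soundness, the witness of a returned graph would have selected the branch that produced it.

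\section{The two corrections}\label{sec:corr}

The following examples show that neither correction can be omitted.

\begin{example}[Without clause (c), the true PAG is missed]\label{ex:pds}
Let $\cM^*$ have the edges
\[
A\leftrightarrow C\to B,\qquad B\leftrightarrow D\to A,\qquad C\leftarrow U\leftrightarrow W\to D,
\]
and let $\tau$ be any ordering that it respects. The graph is ancestral. Only $C$ and $D$ could be interior nodes of an inducing path, and neither $A\leftrightarrow C\leftarrow U$ nor $B\leftrightarrow D\leftarrow W$ is inducing, so it is a MAG. Take
\[
\bV_1=\{A,B,C,D\},\qquad \bV_2=\{U,W,D,A\},\qquad \bV_3=\{W,U,C,B\}.
\]
The marginal on $\bV_1$ is complete, because $A\leftrightarrow C\leftarrow U\leftrightarrow W\to D\leftrightarrow B$ and its subpath from $C$ to $D$ are inducing relative to $\{U,W\}$. The sets $\bV_2$ and $\bV_3$ contain their own ancestors, so their marginals are the paths $U\leftrightarrow W\to D\to A$ and $W\leftrightarrow U\to C\to B$. No marginal has a v-structure. Hence $\cG$ consists of the complete graph on $\bV_1$ and the path $\langle C,U,W,D\rangle$, and it has no arrowheads.

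A path from $A$ or $B$ can first leave $\bV_1$ only through an unshielded triple $\langle X,C,U\rangle$ or $\langle X,D,W\rangle$. Without clause (c) these are not passable. Both possible separating sets of $A$ and $B$ then lie in $\bV_1$, as do all their neighbours. The edge between $A$ and $B$ is therefore fixed, and no candidate has the true skeleton.
\end{example}

In the proof of \citet{BD}, this example contradicts the inclusion of the possible separating sets of the MAG in those of $\cG$. It works with a single tier, so it also concerns any version of the IOD that selects removable edges by the same rule.

\begin{example}[The printed criterion (iv) admits an inconsistent PAG]\label{ex:iv}
Criterion (iv) asks that each non-adjacent pair $X,Y$ be separated in the witness by a subset of $\past(X,Y)$. Let $\cM^*$ consist of $A\to C\leftarrow B$ and $D\to C$. Put $D$ in tier 1 and the other nodes in tier 2, and take $\bV_1=\{A,B,C\}$ and $\bV_2=\{C,D\}$.

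In Step 4, delete the edges joining $D$ to $A$ and $B$, and add no v-structure. Rule R1 then gives the compatible PAG with edges $A\cto C$, $B\cto C$ and $C\to D$. It satisfies (iv), since every pair has all of $\bV$ as its past. But every MAG in its class contains $C\to D$, which violates $\tau$.
\end{example}

There is an exact test that is easy to carry out. Given a PAG $\cP$ and $\bU\subseteq\bV$, call $C\in\bU$ \emph{terminal in $\bU$} if
\begin{itemize}
\item[(a)] no node of $\bU$ is in a later tier than $C$,
\item[(b)] $\cP$ has no edge $C\to W$ with $W\in\bU$, and
\item[(c)] the nodes $W\in\bU$ with $C\cany W$ in $\cP$ are pairwise adjacent.
\end{itemize}

\begin{proposition}\label{prop:test}
Start from $\bU=\bV$ and delete terminal nodes from $\bU$ one at a time, in any order, for as long as possible. Then $\cP$ is consistent with $\tau$ if and only if $\bU$ becomes empty.
\end{proposition}

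\noindent This is proved at the end of Appendix~\ref{app:proofs}. It only makes (T3) fast, and no other result depends on it.

\begin{remark}\label{rem:printed}
The proof of Proposition~\ref{prop:main} also shows what holds for the printed pseudo-code. Every returned PAG is compatible without either correction, since this follows from (T2), Lemma~\ref{lem:data}(b) and fact (F3c) of Appendix~\ref{app:terms}. Completeness holds with criterion (iv) in place of (T3): by Proposition~\ref{prop:sep} with $\cH=\cM$, any MAG equivalent to a MAG $\cM$ that respects $\tau$ satisfies (iv). Thus the two assertions labelled soundness and completeness in the proof of \citet{BD} need only the first correction, and they do not depend on the v-structure condition in (T1). The first correction in turn changes nothing when all unshielded triples of $\cG$ are tested.
\end{remark}

\section{Discussion}\label{sec:disc}

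Apart from the final test, the tiers enter the main proof through one fact: the past of a pair contains its ancestors. No comparison with an algorithm without tiers is needed, and correctness of the corrected IOD is the special case $T=1$.

As in \citet{BD}, the results concern the oracle setting without selection bias, and completeness is not claimed for the full algorithms. We have not treated their separate comparison of the numbers of graphs visited with and without tiers. Clause (c) can increase the number of skeletons visited, and Example~\ref{ex:pds} shows that an increase is sometimes necessary.

\appendix

\section{Terminology}\label{app:terms}

\subsection{Ancestral graphs}

Each end of an edge carries an arrowhead, a tail or a circle, and $*$ stands for any of these. In all our graphs, tails occur only on directed edges. Every node is its own ancestor, and $\an(A,B)$ is the set of ancestors of $A$ or $B$. An interior node of a path is a \emph{collider} if both its edges on the path have an arrowhead at it. A path $\langle A,C,B\rangle$ is \emph{unshielded} if $A$ and $B$ are non-adjacent, and is a \emph{v-structure} if in addition $C$ is a collider.

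A path between $A$ and $B$ is \emph{m-connecting} given $\bS\subseteq\bV\setminus\{A,B\}$ if its non-colliders are outside $\bS$ and its colliders are ancestors of nodes in $\bS$. If there is no such path, $\bS$ \emph{(m-)separates} $A$ and $B$. A path between $A$ and $B$ is \emph{inducing relative to} $\mathbf{L}$ if its non-colliders are in $\mathbf{L}$ and its colliders are in $\an(A,B)$. When $\mathbf{L}=\emptyset$ we just call it inducing.

A graph with directed and bidirected edges is \emph{ancestral} if $A\sto B$ implies that $B$ is not an ancestor of $A$. It is a \emph{MAG} if, moreover, no inducing path joins two non-adjacent nodes. MAGs with the same m-separations are \emph{(Markov) equivalent}. The \emph{PAG} of a MAG has its skeleton, the marks shared by all equivalent MAGs, and circles elsewhere.

A path $\langle A,\ldots,B,C,D\rangle$ with at least three edges is \emph{discriminating for $C$} if $A$ and $D$ are non-adjacent and every node strictly between $A$ and $C$ is a collider on the path and a parent of $D$. A path is \emph{possibly directed} if none of its edges has an arrowhead at the end nearer the start.

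\subsection{Orientation rules}

We use the rules of \citet{Z}. Each has a \emph{target}, which is the circle mentioned first below.
\begin{itemize}
\item[R1.] If $C\cany D$ and $A\sto C$ with $A,D$ non-adjacent, orient $C\to D$.
\item[R2.] If $A\anyc C$, and $A\to B\sto C$ or $A\sto B\to C$, orient $A\sto C$.
\item[R3.] If $D\anyc B$, $A\sto B\ots C$ and $A\anyc D\cany C$ with $A,C$ non-adjacent, orient $D\sto B$.
\item[R4.] If $C\cany D$ and $\langle A,\ldots,B,C,D\rangle$ is discriminating for $C$, orient either $C\to D$ or $B\leftrightarrow C\leftrightarrow D$.
\end{itemize}
Of R8--R10 we need only the form. Each turns an edge $A\cto C$ into $A\to C$ when certain directed edges, non-adjacencies and possibly directed paths are present. A use of R4 \emph{follows} a MAG $\cM$ if it takes the second alternative exactly when $C$ is a collider on the path in $\cM$. A graph is \emph{closed} if no rule applies to it.

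\subsection{Cited results}

\begin{itemize}
\item[(F1)] \emph{Marginals} \citep[Section~4.2]{RS}. For a MAG $\cM$ on $\bV$ and $\bU\subseteq\bV$, there is a MAG $\cM[\bU]$ on $\bU$ whose m-separations are those of $\cM$ within $\bU$. Two nodes are adjacent in $\cM[\bU]$ if and only if $\cM$ has an inducing path between them relative to $\bV\setminus\bU$, and this holds if and only if no subset of $\bU$ separates them. An edge between $A$ and $C$ in $\cM[\bU]$ has an arrowhead at $C$ if and only if $C$ is not an ancestor of $A$ in $\cM$.

\item[(F2)] \emph{Equivalence} (\citealp{SR}; see \citealp[Section~1.2]{ZS}). Two MAGs are equivalent if and only if they have the same skeleton and v-structures and, on every path that is discriminating for a node in both, that node is a collider in both or in neither. Moreover, let $C$ be the middle node of an unshielded triple, or the node discriminated by a path, in a MAG, and let $\bS$ separate the two endpoints. Then $C$ is a collider on the triple or path if and only if $C\notin\bS$.

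\item[(F3)] \emph{Orientation} \citep{Z}. Let $\cM$ be a MAG with PAG $\cP$.
\begin{itemize}
\item[(a)] Suppose a graph has the skeleton and v-structures of $\cM$, and its arrowheads and tails all occur in $\cM$. Then every rule, with R4 following $\cM$, places only marks of $\cM$.
\item[(b)] Start from the skeleton of $\cM$ with only the v-structures oriented. Exhaustive use of R1--R4, with R4 following $\cM$, and then of R8--R10 yields $\cP$, which is closed.
\item[(c)] A witness can be formed from $\cP$ as in Step 6, and every such witness is a MAG equivalent to $\cM$.
\end{itemize}
\end{itemize}
The last fact is used only for Proposition~\ref{prop:test}.
\begin{itemize}
\item[(F4)] \emph{Mark changes} \citep[Lemma~1]{ZS}. Replacing an edge $C\to D$ of a MAG by $C\leftrightarrow D$ gives an equivalent MAG if (i) there is no other directed path from $C$ to $D$, (ii) $W\to C$ implies $W\to D$, and $W\leftrightarrow C$ implies $W\sto D$, and (iii) no path $\langle A,\ldots,C,D\rangle$ is discriminating for $C$.
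\end{itemize}

\section{Proofs}\label{app:proofs}

\subsection{Soundness and completeness}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
In $\cM$, let $\bS$ be the set of nodes $W\in\an(A,B)\setminus\{A,B\}$ that lie on a path from $A$ to $B$ on which all nodes strictly between $A$ and $W$ are colliders. Then $\bS\subseteq\past(A,B)$ because $\cM$ respects $\tau$, and $\bS\subseteq\pds_\cH(A,B)$ because $\cH$ covers $\cM$.

Suppose a path from $A$ to $B$ is m-connecting given $\bS$. Its colliders are ancestors of nodes in $\bS$, so they lie in $\an(A,B)$. Every node of a path is an ancestor of an endpoint or of a collider, so the whole path lies in $\an(A,B)$. Since the path is not inducing, it has a non-collider. The first one belongs to $\bS$ and blocks the path, a contradiction.
\end{proof}

\begin{lemma}\label{lem:data}
After Steps 1 and 2 the following hold.
\begin{itemize}
\item[(a)] Each $\cG_l$ has the skeleton of $\cM^*[\bV_l]$.
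\item[(b)] A MAG $\cM$ on $\bV$ is compatible if and only if it passes (T2).
\item[(c)] Let $\cM$ be compatible. Then $\cG$ contains every adjacency and every tested collider triple of $\cM$, and hence covers $\cM$. On the edges of $\cM$, every arrowhead of $\cG$ occurs in $\cM$.
\end{itemize}
\end{lemma}

\begin{proof}
We use twice that a set separating $A$ and $B$ cannot contain a node $C$ with $A\sto C\ots B$.

(a) Only edges between separated pairs are deleted. After Step 1(b), each collider triple of $\cM^*[\bV_l]$ is therefore shielded or oriented in $\cG_l$, so $\cG_l$ covers $\cM^*[\bV_l]$. This MAG respects $\tau$ by (F1). By Proposition~\ref{prop:sep}, Step 1(c) deletes all remaining surplus edges.

(b) A compatible MAG passes (T2) by (a) and (F1). Conversely, if $\cM$ passes (T2), then $\cM[\bV_l]$ and $\cM^*[\bV_l]$ both have the skeleton of $\cG_l$, and each non-adjacent pair $A,B$ is separated in both by the same set $\bS_l(A,B)$. By (F2) they are equivalent.

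(c) A pair with a recorded set is separated in $\cM$, so $\cG$ and the $\cG_l$ lose no adjacency of $\cM$. If a collider triple $\langle A,C,B\rangle$ of $\cM$ is tested in dataset $l$, it is thus an unshielded triple of $\cG_l$ with $C\notin\bS_l(A,B)$, and Step 2 orients it. Finally, by (a) and (F2), each arrowhead $A\sto C$ of $\cG$ comes from a v-structure of some $\cM^*[\bV_l]$. This is also a v-structure of the equivalent MAG $\cM[\bV_l]$. By (F1), $C$ is not an ancestor of $A$ in $\cM$, so an edge between them has an arrowhead at $C$.
\end{proof}

\begin{lemma}\label{lem:closure}
Let $\cM$ be a MAG with PAG $\cP$. Let $\cH$ have the skeleton and v-structures of $\cM$, no tails, and only arrowheads that occur in $\cP$. Apply the rules to $\cH$ in any order, with R4 following $\cM$, until a closed graph $\cQ$ is reached. Then $\cQ=\cP$.
\end{lemma}

\begin{proof}
By (F2), a use of R4 on marks of $\cP$ that follows $\cM$ also follows every equivalent MAG. Applying (F3a) to each of these MAGs, step by step, shows that all arrowheads and tails of $\cQ$ occur in $\cP$.

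For the converse we show by induction that $\cQ$ contains the marks placed by each step of the derivation of $\cP$ in (F3b). Suppose that the target of a step is still a circle in $\cQ$.
\begin{itemize}
\item For R1, R2 and R4, the premise involves no other circle, so the rule applies to $\cQ$.
\item For R8--R10, all arrowheads of $\cP$ have already been placed. So $\cQ$ has the same possibly directed paths as the graph at this step, and the rule applies to $\cQ$.
\item For R3, the rule applies unless a circle of $A\anyc D\cany C$ has been replaced in $\cQ$. This triple is not a v-structure and $\cQ$ is closed under R1, so in that case $\cQ$ contains $D\to A$ or $D\to C$. Then R2 applies to the target.
\end{itemize}
Each case contradicts closedness, so $\cQ$ has the mark of $\cP$ at the target. If it is a tail, the edge is directed in $\cQ$, as required. The only other step that places further marks is the second alternative of R4. There, closure under R2, with $B\to D\sto C$ and $C\sto B\to D$, supplies the two remaining arrowheads.
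\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tfci}]
By Lemma~\ref{lem:data}(a) and (F2), the algorithm finds the skeleton and v-structures of $\cM^*$, and R4 follows $\cM^*$. The claim for the simple version is now (F3b). The cross-tier arrowheads occur in $\cM^*$, so the claim for the full version follows from (F3a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Soundness.} Let $\cQ$ be returned, with starting graph $\cH$ and witness $\cM$. By (T1), $\cM$ is a MAG with the skeleton and v-structures of $\cH$. By (T2) and Lemma~\ref{lem:data}(b) it is compatible, and so is every equivalent MAG. Each arrowhead of $\cH$ is inherited from $\cG$ or belongs to a v-structure. By Lemma~\ref{lem:data}(c) and (F2), it therefore occurs in the PAG of $\cM$. Every use of R4 on the way to $\cQ$ followed $\cM$, because $\cM$ retains the arrowheads and tails of $\cQ$. By Lemma~\ref{lem:closure}, $\cQ$ is the PAG of $\cM$. It is consistent with $\tau$ by (T3).

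\emph{Completeness.} Let $\cP$ be the PAG of a compatible MAG $\cM$ that respects $\tau$. By Lemma~\ref{lem:data}(c), $\cG$ covers $\cM$. Suppose that $A$ and $B$ are non-adjacent in $\cM$ but joined by a fixed edge of $\cG$. Then some $\bV_l$ contains $A$, $B$ and the separating set of Proposition~\ref{prop:sep}. By compatibility and Lemma~\ref{lem:data}(a), a set $\bS_l(A,B)$ was recorded and the edge was deleted, a contradiction. So Step 4 can choose the skeleton of $\cM$.

By Lemma~\ref{lem:data}(c), the tested v-structures of $\cM$ are already oriented. Each unshielded triple $\langle A,C,B\rangle$ with $C\notin\past(A,B)$ is a v-structure of $\cM$, since $\cM$ respects $\tau$. So Step 4 can choose to orient exactly the untested v-structures of $\cM$. The resulting graph $\cH$ has only arrowheads of $\cP$, again by Lemma~\ref{lem:data}(c) and (F2), and hence has exactly the v-structures of $\cM$. By Lemma~\ref{lem:closure}, the branch of Step 5 that follows $\cM$ ends in $\cP$. Its witness is equivalent to $\cM$ by (F3c), so it passes (T1) and, by Lemma~\ref{lem:data}(b), also (T2). Finally, (T3) holds because $\cM$ respects $\tau$.
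\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
By Proposition~\ref{prop:main}, the PAG of $\cM$ passes Step 6. The cross-tier arrowheads occur in $\cM$. By (F3a), the branch that follows $\cM$ then places only marks of $\cM$.
\end{proof}

\subsection{The fast consistency test}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
\emph{Only if.} Let a MAG $\cM$ in the class of $\cP$ respect $\tau$, and let $\bU\neq\emptyset$. Among the nodes in the last tier of $\bU$, let $C$ be the last in a topological order of $\cM$. All edges of $\cM$ between $C$ and $\bU$ have an arrowhead at $C$, which gives (b). It also gives (c), since v-structures are oriented in $\cP$. So every non-empty $\bU$ has a terminal node.

\emph{If.} Write $A\prec B$ if $B$ is deleted before $A$, and call an edge $B\to A$ \emph{backward} if $A\prec B$. By (a), it suffices to find a MAG in the class with no backward edge. Form a witness from $\cP$ by orienting all $\nond$ edges forwards. By (c) and (F3c) it is in the class, and by (b) its backward edges come from edges $\cto$ of $\cP$. We make these bidirected one at a time, using (F4). Throughout, an arrowhead that is not in $\cP$ lies at the $\prec$-larger end of its edge.

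Let $C$ be the $\prec$-largest node with a backward edge $C\to D$, and take the first such $D$ in a topological order of the current MAG. Nodes larger than $C$ have no backward edges, so none is an ancestor of $D$. Another directed path from $C$ to $D$ could thus begin neither with a forward edge nor, by the choice of $D$, with a backward one. This is (F4)(i). Next,
\begin{equation}\label{eq:star}
\text{a neighbour $W\ne D$ of $C$ is adjacent to $D$ if $W\prec C$ or $W\sto C$.}
\end{equation}
Indeed, if $W\sto C$ in $\cP$, this holds because $\cP$ contains $C\cto D$ and is closed under R1. Otherwise $W\prec C$ in either case, so $C\cany W$ in $\cP$ by (b), and (c) applies. As the current MAG is ancestral, \eqref{eq:star} gives (F4)(ii).

For (F4)(iii), suppose that $\langle A,B_1,\ldots,B_k,C,D\rangle$ is a shortest discriminating path for $C$ ending in $D$. Each $B_j$ is a parent of $D$, so $B_j\prec C$. Such nodes have received new arrowheads only from the forward orientation of $\nond$ edges. Hence all the $B_j$ are colliders on the path in $\cP$, unless $A\nond B_1$ in $\cP$ was oriented as $A\to B_1$. In that case, closure of $\cP$ under R1 makes $A$ adjacent to the node after $B_1$. If $k=1$, this node is $C$, and $A\prec B_1\prec C$, so \eqref{eq:star} makes $A$ adjacent to $D$, which is false. If $k>1$, then $A\to B_1\leftrightarrow B_2$ forces $A\sto B_2$, and omitting $B_1$ gives a shorter discriminating path.

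So all the $B_j$ are colliders on the path in $\cP$. Closure under R1 excludes a circle at $B_1$ on its edge to $D$, so $B_1\to D$ is in $\cP$. Closure under R4 then gives $B_2\to D,\ldots,B_k\to D$ and finally $C\to D$ in $\cP$. This contradicts $C\cto D$.
\end{proof}

\end{document}
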